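# Sub-Packetization of Minimum-Storage Codes with Clusters, Separate Nodes and Help by Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed storage system with clusters and separate nodes (CSN-DSS), raising the intra-cluster bandwidth $\beta_I$ above the cross-cluster bandwidth $\beta_C$ does not move the minimum-storage point. Wang, Wang, Luo and Shum suggested that the surplus should make exact-repair codes easier to construct. We measure how much easier by the sub-packetization $\alpha$. Consider $L$ clusters of $R$ nodes, $E$ separate nodes and $d$ helpers, and put

$$s=d-k+1\ge2,\qquad \theta=\frac{\beta_I-\beta_C}{\alpha-\beta_C},\qquad m=\frac{R}{1+(R-1)\theta}.$$

Fix $R$, $\theta$, $s$ and $n-k$, and let the system grow. Among codes, linear or not, in which at least one node helps by transfer, we prove that the least value of $\log_s\alpha$ is $\Theta((mL+E)/s)$, with absolute constants. Thus a cluster costs about as much as $m$ separate nodes. If all nodes help by transfer and $m$ is an integer dividing $R$, our upper and lower exponents differ by a factor below 2, which tends to 1 as $s\to\infty$. For $s=2$ they coincide, and the least sub-packetization is $\Theta(2^{(mL+E)/2})$.

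## I. Introduction

Regenerating codes balance node storage against repair bandwidth [2]. Since traffic inside a cluster is cheaper than traffic between clusters, Sohn *et al.* [3] gave the two kinds of links different bandwidths. Wang, Wang, Luo and Shum [1] added separate nodes, all of whose links are cross-cluster, and found the functional-repair capacity with one such node.

The minimum-storage point of [1] depends on $\beta_C$ alone, so any homogeneous minimum storage regenerating (MSR) code attains it, as observed for clustered systems in [4]. Such a code ignores the extra intra-cluster bandwidth. After a five-node example, the authors of [1] suggest that this bandwidth should make constructions easier, and leave the matter open. The main obstacle to high-rate MSR codes is their sub-packetization $\alpha$, the number of symbols in a node. We ask how far $\beta_I$ can reduce it.

For homogeneous linear codes with $d=n-1$ and $s=n-k$, Tamo, Wang and Bruck [5] proved $\alpha\ge s^{(k-1)/s}$ when helpers transfer stored symbols without computing. Balaji, Vajha and Kumar [6] sharpened this to $\min\{s^{\lceil (n-1)/s\rceil},s^{k-1}\}$. Alrabiah and Guruswami [7] proved $\alpha\ge e^{\Omega(k/s)}$ for general linear repair. These arguments need the helpers involved to meet the cut-set bound exactly. When $\beta_I>\beta_C$ they can be applied to one node per cluster, which gives an exponent proportional to $L+E$ whatever the value of $\beta_I$.

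In the other direction, codes in which several nodes share a repair pattern have small $\alpha$ and nearly optimal bandwidth [8]–[10]. Chen and Barg [11] construct MSR codes for racks that pool their data free of charge, which is a different model. The tradeoff between bandwidth and sub-packetization for linear repair in homogeneous systems is studied in [12]–[14]. We know of no earlier bound that determines how the exponent depends on $\beta_I/\beta_C$.

Section II defines the model and reduces a code to a family of sets. Section III bounds $\alpha$ from below when the nodes help by transfer (Theorem 1). Section IV shows that the bound survives, up to a constant factor in the exponent, when just one node helps by transfer and all others compute arbitrary functions (Theorem 2). These two theorems are the main contributions. Section V adapts known constructions to obtain upper bounds (Theorem 3), and Section VI compares the two sides (Theorem 4). We prove no lower bound for codes in which no node helps by transfer.

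## II. Preliminaries

### A. The CSN-DSS model at minimum storage

There are $n=LR+E$ nodes, with $L\ge1$, $E\ge0$ and $2\le R\le k<d\le n-1$. Put $s=d-k+1$ and $r=n-k$. Node $v$ stores $W_v\in\mathbb A^\alpha$, where $\mathbb A$ is an alphabet of size $q\ge2$. There are $q^{k\alpha}$ codewords, and any $k$ nodes determine the codeword. Linearity is not assumed.

A failed node $w$ must be recovered exactly from any $d$ other nodes that include all its cluster mates, if it has any. Helper $v$ sends a function of $W_v$ taking at most $q^{\beta_{vw}}$ values. Here $\beta_{vw}=\beta_I$ if $v$ and $w$ share a cluster, and $\beta_{vw}=\beta_C$ otherwise. The message may depend on $w$ and on the helper set.

Fix the contents of $k-1$ helpers, including all the mates. The other $s$ helpers must then supply $\alpha$ symbols, so $\beta_C\ge\alpha/s$. A **CSN-MSR code** is a code as above with

$$\beta_C=\alpha/s\le\beta_I\le\alpha .$$

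This is the minimum-storage point of [1].

A node **helps by transfer**, or is **passive**, if each of its messages consists of its symbols in a prescribed set of positions. The set may depend on $w$ and on the helper set.

### B. Problem formulation

Define the **slack** and the **cluster weight** by

$$\theta=\frac{\beta_I-\beta_C}{\alpha-\beta_C}\in[0,1],\qquad m=\frac{R}{1+(R-1)\theta}\in[1,R].$$

Given the node parameters, $d$ and $\theta$, let $\alpha_{\rm all}$ be the least $\alpha$ of a CSN-MSR code in which every node is passive. Let $\alpha_{\rm one}$ be the least $\alpha$ when at least one node is passive. Both minima range over all alphabets. Our problem is to determine them.

### C. Terminologies and definitions

A **test set** $\mathcal V$ is a union of $L'$ whole clusters and $E'$ separate nodes such that $|\mathcal V|\le k-1$ and some passive node lies outside $\mathcal V$. For distinct $v,w\in\mathcal V$, put $\theta_{vw}=\theta$ if they share a cluster and $\theta_{vw}=0$ otherwise. Then

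$$s\beta_{vw}-\alpha=(s-1)\alpha\,\theta_{vw}.\tag{1}$$

Let $\Omega=[s]\times[\alpha]$ and $B_j=\{j\}\times[\alpha]$.

**Lemma 1.** *Let $\mathcal V$ be a test set. There are sets $S_w=[s]\times A_w$ with $|A_w|=\alpha/s$ for $w\in\mathcal V$, and functions $Y^v_x:\mathbb A^\alpha\to\mathbb A$ of $W_v$ for $v\in\mathcal V$ and $x\in\Omega$, with two properties.*

*(a) The map $W_v\mapsto(Y^v_x)_{x\in B}$ is a bijection for each $B\in\{B_1,\dots,B_s,S_v\}$.*

*(b) For $w\in\mathcal V\setminus\{v\}$, the tuple $(Y^v_x)_{x\in S_w}$ is a function of a message that $v$ sends in a repair of $w$.*

*Proof.* The $Y^v_x$ are the symbols of $s$ parity nodes, relabelled so that they are read at the same positions as the passive node. See Appendix A. ∎

For uniform $W_v$, let $f_v(U)$ be the base-$q$ entropy of $(Y^v_x)_{x\in U}$. This function is submodular. For $B$ as in (a) and $w\ne v$, Lemma 1 gives

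$$f_v(U)\ge|U\cap B|,\qquad f_v(\Omega)=\alpha,\qquad f_v(S_w)\le\beta_{vw}.\tag{2}$$

All other entropies are in nats, and $h$ denotes binary entropy. Let $\omega$ be uniform on $\Omega$, and let $X_w$ indicate $\omega\in S_w$. Each $X_w$ has mean $p=1/s$. The vector $X=(X_w)_{w\in\mathcal V}$ depends only on the second coordinate of $\omega$, so

$$\ln\alpha\ge H(X).\tag{3}$$

For a real function $g$ on $\Omega$, put

$$\Delta_v(g)=\mathbb E[g\mid S_v]-\mathbb E[g\mid S_v^c]=\frac{\operatorname{Cov}(X_v,g)}{p(1-p)}.\tag{4}$$

## III. The Sub-Packetization When Nodes Help by Transfer

We first show that one can move from $S_v$ to its complement while rarely leaving any other $S_w$.

**Lemma 2.** *If $v\in\mathcal V$ is passive, there is a random pair $(x,y)$, with $x$ uniform on $S_v$ and $y$ uniform on $S_v^c$, such that*

$$\Pr(x\in S_w,\ y\notin S_w)\le\theta_{vw}\qquad\text{for all }w\in\mathcal V\setminus\{v\}.$$

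*Proof.* Let $\Gamma(U)\subseteq[\alpha]$ be the set of positions of $W_v$ on which some $Y^v_x$ with $x\in U$ depends. Then $|\Gamma(U)|\ge f_v(U)$. Since $v$ is passive, Lemma 1(b) gives $|\Gamma(S_w)|\le\beta_{vw}$.

By (2) and Hall's theorem, each $B\in\{B_1,\dots,B_s,S_v\}$ admits a bijection $\pi_B:[\alpha]\to B$ with $z\in\Gamma(\{\pi_B(z)\})$ for every $z$. Draw the arcs

$$\pi_{S_v}(z)\to\pi_{B_j}(z),\qquad z\in[\alpha],\ j\in[s],$$

allowing loops. Every point has in-degree 1. Points of $S_v$ have out-degree $s$, and the others have out-degree 0. By flow decomposition there are $(s-1)\alpha$ arc-disjoint paths, with $s-1$ starting at each point of $S_v$ and one ending at each point of $S_v^c$. Let $(x,y)$ be the ends of a uniformly chosen path.

An arc with an end in $S_w$ has $z\in\Gamma(S_w)$, so there are at most $s\beta_{vw}$ such arcs. Exactly $\alpha$ of them have their head in $S_w$. By (1), at most $(s-1)\alpha\theta_{vw}$ arcs leave $S_w$. Every path from $S_w$ to $S_w^c$ uses one of them. ∎

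The next lemma turns such pairs into entropy.

**Lemma 3.** *Let $\mathcal F$ be a finite indexed family of subsets of $\Omega$, with densities $p_A\in(0,1)$ and weights $\lambda_A>0$. For each $A\in\mathcal F$, let $(x,y)$ be a random pair with $x$ uniform on $A$ and $y$ uniform on $A^c$. Let $b$ be the total weight of the sets containing $x$ but not $y$, and $a$ that of the sets containing $y$ but not $x$. Then the vector of indicators of the sets has entropy at least*

$$\sum_{A\in\mathcal F}\lambda_Ap_A\ \mathbb E\int_0^\infty e^{-tb}\ln\Big(1+\frac{1-p_A}{p_A}e^{t(b-a)}\Big)\,dt.\tag{5}$$

*Proof.* We reveal the sets containing $\omega$ at exponential times and bound the rate at which information arrives. See Appendix B. ∎

Define

$$\eta_s=\max\Big\{\frac{s\,h(1/s)}{2\ln s},\ \frac{\ln s}{2+\ln s}\Big\}.$$

Then $\eta_2=1$, $\eta_3\approx0.87$ and $\eta_4\approx0.81$. Also $\eta_s>1/2$ for every $s$, and $\eta_s\to1$ as $s\to\infty$.

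**Theorem 1.** *If a CSN-MSR code has a test set all of whose nodes are passive, then*

$$\log_s\alpha\ \ge\ \eta_s\,\frac{mL'+E'}{s}.$$

*Proof.* Give weight $\lambda_v=m/R$ to cluster nodes and $\lambda_v=1$ to separate nodes. The total weight is $N'=mL'+E'$, which we may assume positive. Put $\Lambda=\sum_w\lambda_wX_w$. For the pair given by Lemma 2 for $v$, define

$$b_v=\sum_{w\in\mathcal V}\lambda_w\mathbf 1\{x\in S_w,\ y\notin S_w\},\qquad a_v=\sum_{w\in\mathcal V}\lambda_w\mathbf 1\{x\notin S_w,\ y\in S_w\}.$$

For a cluster node, $\mathbb E b_v\le\frac mR(1+(R-1)\theta)=1$. For a separate node, $\mathbb Eb_v=1$.

The code gives no bound on an individual $a_v$. However, $b_v-a_v=\Lambda(x)-\Lambda(y)$, so (4) yields

$$\sum_v\lambda_v\,\mathbb E(b_v-a_v)=\frac{\operatorname{Var}\Lambda}{p(1-p)}\ge0.$$

Choose $v$ with probability $\lambda_v/N'$, then choose its pair, and write $a,b$ for $a_v,b_v$. We have shown

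$$\mathbb Ea\le\mathbb Eb\le1.\tag{6}$$

**Part 1.** Apply Lemma 3 to all the sets $S_v$ and $S_v^c$, each with weight $\lambda_v$. For $S_v^c$ use the reversed pair. Both weights in the lemma now equal $a+b$, so the integral is $\ln(1/p_A)/(a+b)$. By Jensen's inequality and (6),

$$H(X)\ge N'h(p)\,\mathbb E\frac1{a+b}\ge\frac{N'h(p)}2 .$$

**Part 2.** Apply Lemma 3 to the sets $S_v$ alone. The logarithm in (5) is at least $(\ln s-ta)^+$. We claim that

$$\int_0^\infty e^{-tb}(\ln s-ta)^+\,dt\ge\frac{\ln s}{b+2a/\ln s}.$$

For $a=0$ this is an equality. Otherwise put $u=(b\ln s)/a$. The left side is $(\ln s)(u-1+e^{-u})/(bu)$, and the claim reduces to $(u+2)e^{-u}+u-2\ge0$. This expression vanishes at $u=0$ and has derivative $1-(u+1)e^{-u}\ge0$, which proves the claim. By Jensen's inequality and (6),

$$H(X)\ge\frac{N'}s\cdot\frac{\ln s}{1+2/\ln s}.$$

The two parts and (3) prove the theorem. ∎

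**Remark 1.** Step (6) is a weighted form of Plotkin's argument. Fox, Huang and Sudakov [15] use an argument of this kind, together with an expansion bound, for graphs that decompose into large induced matchings.

## IV. The Sub-Packetization with One Passive Node

Lemma 2 relies on $v$ being passive. If $v$ computes, every $Y^v_x$ may depend on every position of $W_v$, and only the entropy bounds (2) remain. We show that their submodularity suffices.

Let $\rho$ be a nonnegative submodular function on the subsets of $\Omega$, with $\rho(\emptyset)=\rho(\Omega)=0$. For $g:\Omega\to\mathbb Z$, its Lovász extension is

$$\hat\rho(g)=\sum_{t\in\mathbb Z}\rho(\{g>t\}).$$

Razborov [16] showed that a submodular complexity measure which is small on the variables and their negations is small on every Boolean function. We control the sets $S_w$ but not their complements. We therefore run his argument on integer functions that stay near half the Hamming weight, in the spirit of Berkowitz's slice functions.

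**Lemma 4.** *Let $S_1,\dots,S_l\subseteq\Omega$ have indicators $X_1,\dots,X_l$, and let $g$ be any $\{0,1\}$-valued function of these indicators. There are $g_0,g_1:\Omega\to\mathbb Z$ with*

$$g_0+g_1=g+\sum_{i=1}^lX_i,\qquad\hat\rho(g_0)+\hat\rho(g_1)\le4\sum_{i=1}^l\rho(S_i).$$

*Proof.* We bound $\hat\rho$ on a random function by induction on $l$, and then express a given function through four random ones. See Appendix C. ∎

**Theorem 2.** *For every test set of a CSN-MSR code, whether or not its nodes are passive,*

$$\ln\alpha\ \ge\ \frac{h(1/s)}2\Big(\frac{mL'}{16}+E'\Big).$$

*In particular, $\log_s\alpha\ge(mL'+E')/(32s)$.*

*Proof.* Put

$$\rho_v(U)=\frac{s f_v(U)-|U|}{(s-1)\alpha}.$$

This function is submodular and vanishes on $\emptyset$ and $\Omega$. It is nonnegative because $f_v(U)\ge\max_j|U\cap B_j|\ge|U|/s$. By (1) and (2), $\rho_v(S_w)\le\theta_{vw}$ for $w\ne v$. Moreover,

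$$\rho_v(U)\ge\frac{s|U\cap S_v|-|U|}{(s-1)\alpha}=\Delta_v(\mathbf 1_U).$$

Summing over level sets gives $\Delta_v(g)\le\hat\rho_v(g)$ for every integer-valued $g$.

Take a subset $\mathcal V_0\subseteq\mathcal V$ and order it. In this paragraph and the next, all nodes range over $\mathcal V_0$. Let $\tau_v$ be the total variation distance between the laws of $X_{<v}$ given $X_v=1$ and given $X_v=0$. Thus $\tau_v$ is the maximum of $\Delta_v(g)$ over Boolean functions $g$ of $X_{<v}$. Lemma 4 and the linearity of $\Delta_v$ give

$$\tau_v+\sum_{w<v}\Delta_v(X_w)\le4\sum_{w<v}\theta_{vw}.$$

Since $\operatorname{Var}(\sum_vX_v)\ge0$, equation (4) gives $\sum_v\sum_{w<v}\Delta_v(X_w)\ge-|\mathcal V_0|/2$. Hence

$$\sum_v(1-\tau_v)\ge\frac{|\mathcal V_0|}2-4\sum_v\sum_{w<v}\theta_{vw}.\tag{7}$$

The two conditional laws of $X_{<v}$ share a component of mass $1-\tau_v$. We may generate $X_{<v}$ using a coin, independent of $X_v$, that selects this component with probability $1-\tau_v$. Conditioning on the coin gives $H(X_v\mid X_{<v})\ge h(p)(1-\tau_v)$. By the chain rule, $H(X)$ is at least $h(p)$ times the right side of (7).

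Now let $\mathcal V_0$ contain all $E'$ separate nodes, and each cluster node of $\mathcal V$ independently with probability $\kappa=m/(8R)$. Since $(R-1)\theta\le R/m$, the right side of (7) has expectation

$$\frac12\Big(E'+L'\big(R\kappa-4\theta R(R-1)\kappa^2\big)\Big)\ge\frac12\Big(E'+\frac{mL'}{16}\Big).$$

With (3) this proves the first bound. The second follows from $h(1/s)\ge(\ln s)/s$. ∎

**Remark 2.** The passive node may be relabelled by any bijection of $\mathbb A^\alpha$ before Theorem 2 is applied. For a linear code, it is therefore enough that one node has a basis in which all its repair subspaces are coordinate subspaces.

## V. Code Constructions for CSN-DSSs

The code below has the usual optimal-access form, with a generic coupling coefficient as in [17], [18]. Sharing repair patterns is due to [8], and stacking different sharings is due to [9]. Our only change is to confine the sharing to clusters.

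**Lemma 5.** *Partition the nodes into at most $C$ classes, each contained in a cluster or consisting of one separate node. Over every sufficiently large finite field there is a linear MDS code with $\alpha=s^{\lceil C/s\rceil}$ and the following repair. Helpers in the class of the failed node transfer $\alpha$ symbols, and all other helpers transfer $\alpha/s$ symbols.*

*Proof.* **Encoding procedure.** Put $\nu=\lceil C/s\rceil$. Give the classes distinct labels in $[\nu]\times\mathbb Z_s$, and let $(g_v,j_v)$ be the label of node $v$. This node stores $c_{v,\mathbf i}$ for $\mathbf i\in\mathbb Z_s^\nu$. Choose distinct field elements $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_{s-1}$. With $\mathbf e_g$ the $g$-th unit vector, impose

$$\sum_v\xi_v^t\,c_{v,\mathbf i}+\gamma\sum_{v:\ i_{g_v}=j_v}\ \sum_{l=1}^{s-1}\zeta_l^t\,c_{v,\mathbf i+l\mathbf e_{g_v}}=0\tag{8}$$

for all $\mathbf i$ and $0\le t<r$. At $\gamma=0$, the columns of any $r$ nodes form a block-diagonal matrix with invertible Vandermonde blocks. Their determinant is therefore a nonzero polynomial in $\gamma$.

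**Repair procedure.** To repair $w$, use the equations with $\mathbf i\in A=\{\mathbf i:i_{g_w}=j_w\}$. A node $v$ of another class occurs in them only through positions in $A$. Indeed, its second term can occur only if $g_v\ne g_w$, and then $\mathbf i+l\mathbf e_{g_v}\in A$. Helpers of other classes send the positions in $A$. The other nodes in the class of $w$ are all helpers, and they send everything.

For each $\mathbf i\in A$ there remain $r$ unknowns: the symbol $c_{w,\mathbf i}$, the $s-1$ products $\gamma c_{w,\mathbf i+l\mathbf e_{g_w}}$, and $c_{v,\mathbf i}$ for the $r-s$ surviving nodes that do not help. In these unknowns the system is square, with entries polynomial in $\gamma$. At $\gamma=0$ it is again block diagonal with invertible Vandermonde blocks.

In a large enough field, some $\gamma\ne0$ is a root of none of these finitely many determinants. This $\gamma$ gives the MDS property and all the repairs. ∎

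**Theorem 3.** *Over every sufficiently large finite field, there are linear CSN-MSR codes with all nodes passive and*

1. *$\alpha\le R!\,s^{\lceil(mL+E)/s\rceil}$, if $m$ is an integer dividing $R$;*
2. *$\alpha\le L\cdot R!\,s^{\lceil(4mL/3+1+E)/s\rceil}$, for every $\theta$;*
3. *$\alpha\le\lceil12\theta^{-1}\ln R\rceil\,s^{\lceil(\lceil2/\theta\rceil L+E)/s\rceil}$, for every $\theta>0$.*

*Proof.* We stack codes from Lemma 5 so that any two mates share a class in at most a fraction $\theta$ of the layers. See Appendix D. ∎

## VI. Comparison of Clusters and Separate Nodes

**Theorem 4.** *Let $N=mL+E$. For all parameters of Section II,*

$$\frac{N-r-R}{32s}\le\log_s\alpha_{\rm one}\le\log_s\alpha_{\rm all}\le\frac{4N}{3s}+\log_s(L\cdot R!)+2.$$

*If $m$ is an integer dividing $R$, then*

$$\eta_s\frac{N-r-R}{s}\le\log_s\alpha_{\rm all}\le\frac Ns+\log_sR!+1.$$

*If in addition $s=2$, then $\alpha_{\rm all}=\Theta(2^{(mL+E)/2})$, with constants depending only on $R$ and $r$.*

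*Proof.* Remove a passive node together with its cluster, if it has one. Then remove whole clusters or separate nodes until at least $r+1$ nodes are gone. At most $r+R$ nodes are removed, and the rest form a test set. Since $m\le R$, this set has $mL'+E'\ge N-r-R$. Now apply Theorems 1–3 and $\eta_2=1$. ∎

**Example 1.** Let $R=6$, $n-k=2$ and $d=n-1$. The following four systems have the same minimum-storage point.

| $\beta_I/\beta_C$ | $m$ | $\alpha_{\rm all}$, up to a constant factor |
|---|---|---|
| 1 | 6 | $2^{(6L+E)/2}$ |
| 1.2 | 3 | $2^{(3L+E)/2}$ |
| 1.4 | 2 | $2^{(2L+E)/2}$ |
| 2 | 1 | $2^{(L+E)/2}$ |

A 20% surplus inside the clusters halves their contribution to the exponent, and no help-by-transfer code does better. The contribution of the separate nodes does not change. For the two middle rows, the bounds of [5], [6], applied to one node per cluster, give only the order in the last row.

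The divisibility of $k$ by $R$ decides in [1] whether a separate node can lower the capacity. It plays no role in Theorem 4.

## VII. Conclusions

Surplus intra-cluster bandwidth does make minimum-storage codes easier to construct. For high-rate codes with a passive node, it replaces the node count $LR+E$ in the exponent of the sub-packetization by $mL+E$. No further gain is possible beyond a constant factor in the exponent. When all nodes are passive, $s=2$ and $m$ is an integer dividing $R$, the exponent is exact.

Two questions remain open. One is the exact exponent for the other values of $s$ and $m$. The other is whether Theorem 2 holds, up to a constant, for linear codes with no passive node in any basis.

## Appendix A. Proof of Lemma 1

Let $u_0\notin\mathcal V$ be passive. Choose a set $K\supseteq\mathcal V\cup\{u_0\}$ of $k$ nodes, and choose $s$ further nodes $p_1,\dots,p_s$. The contents of $K$ are arbitrary and determine the codeword.

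Repair each $w\in\mathcal V$ from $(K\setminus\{w\})\cup\{p_1,\dots,p_s\}$. This set has $d$ nodes and contains the mates of $w$. Write $M_{u\to w}$ for the messages. Since $\mathcal V$ consists of whole clusters and separate nodes, $u_0$ and all the $p_j$ have bandwidth $\alpha/s$ to $w$.

**Step 1: the parity messages.** Fix the contents of $K\setminus\{w\}$. The tuple $Z_w=(M_{p_j\to w})_{j\in[s]}$ determines $W_w$ and takes at most $q^\alpha$ values. Hence each $M_{p_j\to w}$ has a range of exactly $q^{\alpha/s}$ values, and $W_w\mapsto Z_w$ is a bijection onto the product of these ranges.

The inverse of this bijection is the repair decoder, which sees $K\setminus\{w\}$ only through its messages. Consequently, on the whole code,

$$Z_w\text{ is a function of }W_w\text{ and }(M_{u\to w})_{u\in K\setminus\{w\}}.\tag{9}$$

**Step 2: relabelling.** Fix the contents of $K\setminus\{u_0\}$ once, independently of $w$. By the MDS property, $W_{p_j}=\psi_j(W_{u_0})$ for a bijection $\psi_j$ of $\mathbb A^\alpha$.

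Let $A_w$ be the set of positions that $u_0$ transfers to $w$, so $|A_w|\le\alpha/s$. By (9), the function $z\mapsto M_{p_j\to w}(\psi_j(z))$ depends only on $z_{A_w}$. It takes $q^{\alpha/s}$ values. Thus $|A_w|=\alpha/s$, and this function determines $z_{A_w}$.

For every codeword, define $Y_{(j,i)}$ to be the $i$-th symbol of $\psi_j^{-1}(W_{p_j})$. Then $Z_w$ and $(Y_x)_{x\in S_w}$ determine each other.

**Step 3: restriction.** For $v\in\mathcal V$, fix the contents of $K\setminus\{v\}$, and let $Y^v_x$ be $Y_x$ viewed as a function of $W_v$. Property (a) follows from the MDS property for $B_j$, and from Step 1 for $S_v$. Property (b) follows from (9). ∎

## Appendix B. Proof of Lemma 3

Identity (10) below is the standard information formula for Poisson channels (see [19]). We derive it for completeness.

Let $\mathcal T(\omega)=\{A\in\mathcal F:\omega\in A\}$, and let $\Lambda(\omega)$ be its total weight. Give each $A$ an independent exponential clock of rate $\lambda_A$. Let $J_t$ consist of the members of $\mathcal T(\omega)$ whose clocks have rung by time $t$. Then

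$$P_t(J\mid\omega)=\mathbf 1\{J\subseteq\mathcal T(\omega)\}\,e^{-t\Lambda(\omega)}\prod_{A\in J}(e^{t\lambda_A}-1).$$

Put $Q_t(J)=\mathbb E[\mathbf 1\{J\subseteq\mathcal T\}e^{-t\Lambda}]$. The mutual information between $\mathcal T$ and $J_t$ is

$$I(t)=-t\,\mathbb E\Lambda-\mathbb E\ln Q_t(J_t).$$

It satisfies $I(0)=0$ and $I(t)\le H(\mathcal T)$.

We differentiate $I$. Since $-\partial_t\ln Q_t(J)=\mathbb E[\Lambda\mid J_t=J]$, the explicit dependence of $Q_t$ on $t$ cancels the term $-\mathbb E\Lambda$. A set $A\in\mathcal T\setminus J_t$ enters $J_t$ at rate $\lambda_A$, and

$$Q_t(J\cup\{A\})/Q_t(J)=\Pr(\omega\in A\mid J_t=J).$$

This ratio is 1 when $A\in J$. Therefore

$$I'(t)=\sum_A\lambda_A\sum_JG\big(\Pr(J_t=J,\omega\in A),\ \Pr(J_t=J,\omega\notin A)\big),\tag{10}$$

where $G(u,u')=u\ln(1+u'/u)$ and $G(0,u')=0$.

For the pair $(x,y)$ belonging to $A$, the two arguments of $G$ are $\mathbb E[p_AP_t(J\mid x)]$ and $\mathbb E[(1-p_A)P_t(J\mid y)]$. The function $G$ is concave, being the perspective of $\ln(1+u')$. So the inner sum in (10) is at least

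$$\mathbb E\sum_JG\big(p_AP_t(J\mid x),\ (1-p_A)P_t(J\mid y)\big).$$

Fix $(x,y)$. Only sets $J\subseteq\mathcal T(x)\cap\mathcal T(y)$ contribute. Their total probability given $x$ is $e^{-tb}$, and each satisfies $P_t(J\mid y)/P_t(J\mid x)=e^{t(b-a)}$. The sum over $J$ thus equals

$$p_Ae^{-tb}\ln\Big(1+\frac{1-p_A}{p_A}e^{t(b-a)}\Big).$$

Integrating over $t$ gives (5). ∎

## Appendix C. Proof of Lemma 4

Write $\vee$ and $\wedge$ for pointwise maximum and minimum. The function $\hat\rho$ is nonnegative and is unchanged by adding an integer constant. Submodularity, applied to each level set, gives

$$\hat\rho(F\vee F')+\hat\rho(F\wedge F')\le\hat\rho(F)+\hat\rho(F').\tag{11}$$

We also have

$$\hat\rho(F+\mathbf 1_S)\le\hat\rho(F)+\rho(S).\tag{12}$$

To see this, put $U_t=\{F>t\}$. Then $\{F+\mathbf 1_S>t\}=U_t\cup(U_{t-1}\cap S)$. The value of $\rho$ on this set is at most $\rho(U_t)+\rho(U_{t-1}\cap S)-\rho(U_t\cap S)$. Summing over $t$, the last two terms telescope to $\rho(S)$.

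**Step 1: random functions.** For $e\in\mathbb Z$, let $\mathcal G_i^e$ be the set of $F:\{0,1\}^i\to\mathbb Z$ with

$$\big|2F(z)-|z|-e\big|\le1\quad\text{for all }z,$$

where $|z|$ is the Hamming weight. If $|z|+e$ is even, $F(z)$ is forced. Otherwise we call $z$ *free*, and $F(z)$ has a lower and an upper choice. Note that $\mathcal G_i^{e+2}=\mathcal G_i^e+1$.

Let $\Phi_i^e$ be the average of $\hat\rho(F(X_1,\dots,X_i))$ over $F\in\mathcal G_i^e$. Then $\Phi_0^e=0$.

Choose $F_0\in\mathcal G_{i-1}^0$ and $F_1\in\mathcal G_{i-1}^1$ independently and uniformly. At each point exactly one of them is forced, which gives $F_0\le F_1\le F_0+1$. Hence:

- $(F_0+z_i)\wedge F_1$ equals $F_0$ on $z_i=0$ and $F_1$ on $z_i=1$, so it is uniform in $\mathcal G_i^0$.
- $(F_0+z_i)\vee F_1$ equals $F_1$ on $z_i=0$ and $F_0+1$ on $z_i=1$, so it is uniform in $\mathcal G_i^1$.

By (11) and (12), $\Phi_i^0+\Phi_i^1\le\Phi_{i-1}^0+\Phi_{i-1}^1+\rho(S_i)$. Therefore

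$$\Phi_l^0+\Phi_l^1\le\sum_{i=1}^l\rho(S_i).\tag{13}$$

**Step 2: a given function.** Fix $F^*\in\mathcal G_l^e$ and choose $F\in\mathcal G_l^e$ uniformly. Let $F'$ make the upper choice at exactly those free points where $F$ and $F^*$ agree. Let a bar reverse all the choices. Each of $F,F',\bar F,\bar F'$ is uniform, and

$$F^*=(F\wedge F')\vee(\bar F\wedge\bar F').$$

Inequality (11), nonnegativity and averaging give $\hat\rho(F^*)\le4\Phi_l^e$.

For $e\in\{0,1\}$, let $g_e\in\mathcal G_l^e$ make the upper choice at exactly those free $z$ with $g(z)=1$. Every $z$ is free for exactly one $e$, and $g_0(z)+g_1(z)=|z|+g(z)$. The lemma now follows from (13). ∎

## Appendix D. Proof of Theorem 3

Stack $T$ codes from Lemma 5, using partitions with at most $C$ classes each. Then $\alpha=Ts^{\lceil C/s\rceil}$, and every cross-cluster helper transfers $\alpha/s$ symbols. A mate that shares a class with the failed node in a fraction $\theta'$ of the layers transfers $\beta_C+\theta'(\alpha-\beta_C)$ symbols. It suffices to ensure $\theta'\le\theta$ for every pair of mates.

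**Part 1.** Split each cluster into $m$ classes of size $R/m$. Use one layer for each of the $R!$ permutations of the positions in a cluster, applied to all clusters at once. Then $\theta'=(R/m-1)/(R-1)=\theta$.

**Part 2.** Start with one class per cluster. Visit the clusters cyclically, each time raising the number of classes of the visited cluster by one and splitting it as evenly as possible. Let $Q$ be the sum of the squared class sizes within the clusters. Stop as soon as $Q\le LR^2/m$. This happens at the latest when all classes are singletons. Let $C_0$ be the number of classes in the clusters at that time.

If no step was taken, $C_0=L$. Otherwise consider the preceding partition, which has $C_0-1$ classes and square sum $Q'>LR^2/m$. Each cluster has $j$ or $j+1$ classes, for some $1\le j<R$. With $u=\lfloor R/(j+1)\rfloor\ge1$, every class size $z$ satisfies $u\le z\le2u+1\le3u$. Summing $(z-u)(3u-z)\ge0$ over the classes gives

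$$Q'+3u^2(C_0-1)\le4uLR.$$

The arithmetic–geometric mean inequality yields $Q'(C_0-1)\le\frac43(LR)^2$. In both cases $C_0\le\frac43mL+1$.

Use one layer for each combination of a cyclic shift of the clusters and a permutation of the positions. Then $T=L\cdot R!$, and every pair of mates has

$$\theta'=\frac{Q-LR}{LR(R-1)}\le\frac{R/m-1}{R-1}=\theta .$$

**Part 3.** In each of $T=\lceil12\theta^{-1}\ln R\rceil$ layers, assign each of the $R$ positions independently and uniformly to one of $\lceil2/\theta\rceil$ classes. Use the same assignment in every cluster. By the Chernoff bound, a given pair of positions shares a class in more than $\theta T$ layers with probability at most $e^{-\theta T/6}\le R^{-2}$. A union bound over the $\binom R2$ pairs completes the proof. ∎
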